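# A short convergence proof for the simplified modulus-based matrix splitting iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang proved that the simplified modulus-based matrix splitting iteration converges for a complementarity problem with an $H_+$-matrix and a separable nonlinearity of bounded derivative, under an M-matrix condition on the splitting and a lower bound on the parameter matrix. We give a short, elementary proof. The right-hand side of the iteration is a maximum of two terms, only one of which is nonlinear. One entrywise identity and an estimate in a single row then show that the iteration is a contraction. No matrix inverse is estimated and no Perron–Frobenius theory is used. The proof weakens both conditions, covers Fang's theorem on the AOR splitting, and establishes the existence and uniqueness of the solution, which Fang assumed.

**Keywords:** nonlinear complementarity; modulus-based iteration; matrix splitting; $H_+$-matrix; contraction

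**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in R^{n\times n}$ and $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$, the nonlinear complementarity problem (NCP) asks for $z\in R^n$ such that

$$z\ge 0,\qquad Az+\varphi(z)\ge 0,\qquad z^{\mathrm T}(Az+\varphi(z))=0. \tag{1.1}$$

Throughout, $\bar\Psi=\mathrm{diag}(\bar\psi_1,\dots,\bar\psi_n)\ge O$ is a fixed matrix with

$$|\varphi(x)-\varphi(y)|\le\bar\Psi|x-y|\qquad\text{for all }x,y\in R^n. \tag{1.2}$$

This includes differentiable functions with $|\varphi_i'|\le\bar\psi_i$.

Modulus-based matrix splitting methods were introduced by Bai [1] for the linear problem and later adapted to (1.1) [2, 3]. Wu and Li [4] found a variant without an auxiliary vector, and Fang [5] carried it over to (1.1) as the simplified modulus-based matrix splitting (SMMS) iteration method. It depends on a splitting $A=F-G$ and a positive diagonal matrix $\Phi$. After general criteria that are read off from the error recursion, Fang proves the following result, which we call the main theorem. Here $D$ is the diagonal part of $A$.

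**Main theorem** ([5, Theorem 3.4]). *Let $A$ be an $H_+$-matrix. Suppose that $\langle F\rangle-|G|-|\Psi|+\Psi$ is an M-matrix for every diagonal $\Psi$ with $|\Psi|\le\bar\Psi$, and that $\Phi\ge D+\bar\Psi$. Then the SMMS iterates converge from every initial vector.*

The proof in [5] assumes a unique solution and linearizes the error by matrices that change at each step. It then uses four results of matrix theory:

- the comparison theorem for M-matrices;
- Ostrowski's inequality $|X^{-1}|\le\langle X\rangle^{-1}$ for H-matrices;
- the convergence theorem for M-splittings;
- the monotonicity of the spectral radius of nonnegative matrices.

Finally it passes to a supremum over all linearizations. The accelerated overrelaxation (AOR) splitting requires a further computation with four cases.

We know of no other proof of this theorem. The closest arguments that we know concern Bai-type iterations for the linear problem [6, Theorem 4.2], [7, Theorem 4.4]. They test a comparison matrix on a positive vector, as we shall do. However, they still use Ostrowski's inequality and spectral radius theorems, and they take the solution from the theory of P-matrices.

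Our proof needs none of the four results, no linearization and no solution given in advance. It rests on two observations. First, $\varphi$ occurs twice in the iteration, but only once when the iteration is written as a maximum. Hence (1.2) gives a fixed Lipschitz matrix directly. Second, the two terms of the maximum correspond to the two decompositions $\Phi+F=(\Phi+G)+A$, and one scalar identity handles both. What remains is the classical device of looking at a largest component, as in Varah [8] and Hu [9]. It has been applied to modulus-based methods before (see, e.g., [10]), and we prove the one line that we need.

The proof of the main theorem consists of (2.2)–(2.4) and Theorems 3.3 and 3.4. The only theorem it quotes is Banach's fixed-point theorem. The rest of Section 3 recovers the other convergence theorems of [5], and Section 4 gives two examples.

## 2. The SMMS iteration method

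Inequalities, absolute values, maxima and minima are entrywise, and $e=(1,\dots,1)^{\mathrm T}$. For a square matrix $X$, define $[X]$ by

$$[X]_{ii}=x_{ii},\qquad [X]_{ij}=-|x_{ij}|\quad(i\ne j).$$

The comparison matrix $\langle X\rangle$ is defined in the same way with $|x_{ii}|$ on the diagonal. An M-matrix is a nonsingular matrix $W$ with nonpositive off-diagonal entries and $W^{-1}\ge O$. For such a matrix, $v=W^{-1}e$ satisfies $v>0$ and $Wv>0$. An $H_+$-matrix has positive diagonal entries and an M-matrix as its comparison matrix.

**The SMMS iteration method** [5]. Let $A=F-G$, let $\Phi$ be a positive diagonal matrix, and put $B=\Phi+F$. Starting from $z^{(0)}\in R^n$, solve

$$Bz^{(k+1)}=h(z^{(k)}),\qquad h(z)=Gz+|(A-\Phi)z+\varphi(z)|-\varphi(z). \tag{2.1}$$

When $B$ is nonsingular we write $T=B^{-1}h$.

Since $|t|=\max\{t,-t\}$, we have

$$h(z)=\max\{(F-\Phi)z,\ (\Phi+G-A)z-2\varphi(z)\}. \tag{2.2}$$

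This has two immediate consequences. The first is

$$Bz-h(z)=2\min\{\Phi z,\ Az+\varphi(z)\}, \tag{2.3}$$

so the fixed points of $T$ are exactly the solutions of (1.1). This is the equivalence underlying [4, 5]. The second follows from (1.2) and the inequality $|\max\{a,b\}-\max\{c,d\}|\le\max\{|a-c|,|b-d|\}$:

$$|h(x)-h(y)|\le N|x-y|,\qquad N=\max\{|F-\Phi|,\ |\Phi+G-A|+2\bar\Psi\}. \tag{2.4}$$

## 3. Convergence analysis

We say that the method *converges globally* if $B$ is nonsingular, (1.1) has exactly one solution, and the iterates tend to it from every $z^{(0)}$. By (2.3) and Banach's theorem, this holds whenever $T$ is a contraction of $R^n$ in some norm.

We begin with the general criteria [5, Theorems 3.1 and 3.2], although the proof of the main theorem will not use them. Suprema are over diagonal $\Psi$ with $|\Psi|\le\bar\Psi$, and we abbreviate

$$P=G-\Psi,\qquad Q=A-\Phi+\Psi.$$

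**Theorem 3.1.** *Let $B$ be nonsingular. If $|B^{-1}|N\le C$ for a matrix $C$ with $\rho(C)<1$, then the method converges globally. In particular, it does so if either of the numbers*

$$\delta_1=\rho\Big(\sup|B^{-1}|(|P|+|Q|)\Big),\qquad \delta_2=\rho\Big(\sup|B^{-1}|(|F-\Phi|+2|P|)\Big)$$

*is less than $1$.*

*Proof.* By (2.4), $|T^k(x)-T^k(y)|\le C^k|x-y|$. Since $\sum C^k$ converges, the differences $z^{(k+1)}-z^{(k)}$ are absolutely summable, and the iterates tend to a fixed point. It is unique because $C^k\to O$. (This is the usual argument for P-contractions [11].)

For the last assertion, note that

$$|P|+|Q|=\max\{|P+Q|,|P-Q|\}=\max\{|F-\Phi|,\ |\Phi+G-A-2\Psi|\}\le N,$$

with equality when the diagonal entries of $\Psi$ are $\pm\bar\psi_i$ with suitable signs. Thus the matrix in $\delta_1$ equals $|B^{-1}|N$. The matrix in $\delta_2$ is at least as large, because $Q=F-\Phi-P$. □

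So (2.4) loses nothing, and Fang's supremum has the closed form $\delta_1=\rho(|B^{-1}|N)$. The next two statements are included for completeness. Their estimates are those of [5], and we claim no simplification for them.

**Theorem 3.2.** *Let $B$ be nonsingular. The method converges globally if either of the numbers*

$$\sigma_1=\|B^{-1}\|_2\sup(\|P\|_2+\|Q\|_2),\qquad \sigma_2=\|B^{-1}\|_2\big(\|F-\Phi\|_2+2\sup\|P\|_2\big)$$

*is less than $1$.*

*Proof.* Given $x$ and $y$, (1.2) yields a diagonal $\Psi$ with $|\Psi|\le\bar\Psi$ and $\varphi(x)-\varphi(y)=\Psi(x-y)$. By (2.1), $|h(x)-h(y)|\le|P(x-y)|+|Q(x-y)|$. Hence $T$ is Lipschitz in the 2-norm with constant $\sigma_1\le\sigma_2$. □

**Corollary 3.1** ([5, Theorem 3.3 and Corollary 3.1]). *Let $F$ be symmetric positive definite with extreme eigenvalues $\lambda_1\le\lambda_n$, and suppose that $\tau=\sup\|P\|_2<\lambda_1$. Then the method with $\Phi=tI$ converges globally for $t>t_0=\frac{\lambda_n-\lambda_1}{2}+\tau$. The value $t=\frac{\lambda_1+\lambda_n}{2}$ is quasi-optimal, in the sense that it minimizes $\sigma_2$.*

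*Proof.* We have $\|B^{-1}\|_2=1/(t+\lambda_1)$ and $\|F-tI\|_2=\max\{\lambda_n-t,t-\lambda_1\}$, so

$$1-\sigma_2=2\min\Big\{\frac{t-t_0}{t+\lambda_1},\ \frac{\lambda_1-\tau}{t+\lambda_1}\Big\}.$$

Both quotients are positive for $t>t_0$. The first increases, the second decreases, and they agree at $t=\frac{\lambda_1+\lambda_n}{2}$. □

We now turn to the main theorem, starting again from (2.4).

**Theorem 3.3.** *Put*

$$K=\min\{\Phi,\ [F],\ [A]-\bar\Psi,\ [\Phi+G]-\bar\Psi\}.$$

*If $Kv>0$ for some vector $v>0$, then $B$ is nonsingular and $T$ is a contraction in the norm $\|u\|_v=\max_i|u_i|/v_i$. Hence the method converges globally.*

*Proof.* Real numbers satisfy $x+y-|x-y|=2\min\{x,y\}$ and $|x+y|+|x-y|=2\max\{|x|,|y|\}$. Using the first formula on the diagonal and the second off it, we get

$$[X+Y]-|X-Y|=2\min\{[X],[Y]\}$$

for all $X,Y\in R^{n\times n}$. Applied to $B=F+\Phi$ and to $B=(\Phi+G)+A$, this gives

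$$[B]-N=2K. \tag{3.1}$$

Therefore $0\le Nv<[B]v$, and so $Nv\le\theta[B]v$ for some $\theta\in[0,1)$.

For $u\in R^n$, choose $i$ with $|u_i|=\|u\|_v\,v_i$. Then

$$|(Bu)_i|\ge b_{ii}|u_i|-\sum_{j\ne i}|b_{ij}||u_j|\ge([B]v)_i\,\|u\|_v. \tag{3.2}$$

In particular, $B$ is nonsingular. For $u=T(x)-T(y)$, (3.2) and (2.4) give

$$([B]v)_i\,\|T(x)-T(y)\|_v\le(Nv)_i\,\|x-y\|_v\le\theta\,([B]v)_i\,\|x-y\|_v.$$

Divide by $([B]v)_i>0$. □

It remains to compare entries. If $\Phi\ge D$, then $\Phi\ge[A]$ and $[\Phi+G]\ge[D+G]$, so

$$K\ge K_0-\bar\Psi,\qquad K_0=\min\{[F],\ [A],\ [D+G]\}. \tag{3.3}$$

**Theorem 3.4.** *Let $A$ have positive diagonal entries, let $\Phi\ge D$, and suppose that*

$$(\langle F\rangle-|G|-\bar\Psi)v>0\quad\text{for some }v>0. \tag{3.4}$$

*Then the method converges globally. In particular, the main theorem holds.*

*Proof.* Condition (3.4) forces $|f_{ii}|>|g_{ii}|$. Since $f_{ii}-g_{ii}=a_{ii}>0$, we get $f_{ii}>0$, and so $\langle F\rangle=[F]$. Each of $[F]$, $[A]=[F-G]$ and $[D+G]$ is at least $[F]-|G|$, the last because $D+G$ has the same diagonal as $F$. Hence $Kv>0$ by (3.3) and (3.4), and Theorem 3.3 applies.

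Under the hypotheses of the main theorem, the choice $\Psi=-\bar\Psi$ shows that $W=\langle F\rangle-|G|-2\bar\Psi$ is an M-matrix. Then $v=W^{-1}e$ satisfies (3.4). □

Thus $2\bar\Psi$ in Fang's splitting condition may be replaced by $\bar\Psi$, and $\Phi\ge D+\bar\Psi$ by $\Phi\ge D$.

Now write $A=D-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. For $\nu>0$ and $\omega\ge0$, the AOR splitting is given by $F=(D-\omega L)/\nu$ and $G=F-A$. Put

$$\alpha=\min\{1,1/\nu\},\qquad\beta=\max\{1,\omega/\nu\}.$$

The four alternatives of [5, Theorem 3.5] are the four ways of evaluating $\alpha$ and $\beta$ in the next statement.

**Theorem 3.5.** *Let $A=F-G$ be the AOR splitting and let $\Phi\ge D$. Suppose that $E=\alpha D-\bar\Psi$ has positive diagonal entries and that $J=E^{-1}(\beta|L|+|U|)$ satisfies $\rho(J)<1$. Then the method converges globally.*

*Proof.* Each of

$$[F]=\tfrac1\nu D-\tfrac\omega\nu|L|,\qquad[A]=D-|L|-|U|,\qquad[D+G]=\tfrac1\nu D-\big|1-\tfrac\omega\nu\big||L|-|U|$$

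is at least $\alpha D-\beta|L|-|U|$. By (3.3), $K\ge E(I-J)$. Hence $v=\sum_{k\ge0}J^ke>0$ satisfies $Kv\ge Ee>0$, and Theorem 3.3 applies. □

The last statement contains [5, Corollaries 3.2 and 3.3].

**Corollary 3.2.** *If every $\varphi_i$ is nondecreasing and $\Phi\ge D+\bar\Psi$, then Theorems 3.4 and 3.5 remain true with $\bar\Psi$ deleted from (3.4) and from $E$.*

*Proof.* Under the modified hypotheses, the two preceding proofs give $v>0$ with $K_0v>0$. Put $S=\bar\Psi/2$, and replace $A,\ G,\ \varphi(z),\ \bar\Psi$ by $A+S,\ G-S,\ \varphi(z)-Sz,\ S$. This changes neither (1.1) nor (2.1). It preserves (1.2), because the difference quotients of $\varphi_i$ lie in $[0,\bar\psi_i]$. In terms of the original data, the new matrix $K$ is

$$\min\{\Phi,\ [F],\ [A],\ [\Phi+G]-\bar\Psi\}\ge K_0,$$

so Theorem 3.3 applies. □

## 4. Numerical examples

Both examples are checked by hand.

**Example 4.1.** Consider the symmetric problem of [5, Example 4.1]. Here $n=m^2$ and

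$$A=\mathrm{Tridiag}(-I,H,-I)+2\,\mathrm{diag}(s_1,\dots,s_n),\qquad\varphi_i(t)=t-2\sin t+q_i,$$

where $H=\mathrm{tridiag}(-1,4,-1)\in R^{m\times m}$ and $s_i\in\{1,2,3\}$ is congruent to $i$ modulo $3$. Thus $\bar\Psi=3I$. The method uses $F=D-L$ and $\Phi=D$. This $\Phi$ lies outside the range of the main theorem, and convergence was justified in [5] by computing $\delta_1$ for $m=50$ and $m=60$.

In Theorem 3.3 we have $K=A-3I$. For a positive vector $v$ of period $3$, extended periodically to all integer indices,

$$(Kv)_i\ge(2s_i+1)v_i-v_{i-1}-v_{i+1}-v_{i-m}-v_{i+m}.$$

If $3\nmid m$, take $v_i=1/(2s_i+3)$, and the right-hand side equals $1-2(\frac15+\frac17+\frac19)=\frac{29}{315}$. If $3\mid m$, take $v_i=1/(2s_i)$, and it equals $1-(\frac12+\frac14+\frac16)=\frac1{12}$. The method therefore converges globally for every $m\ge2$ and every $q$.

**Example 4.2.** Let $n=1$, $B\ne0$ and $\varphi(z)=\psi z$. By (2.3), $T$ is piecewise linear with slopes $1-2\Phi/B$ and $1-2(A+\psi)/B$. Since $\Phi>0$, it is a contraction exactly when

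$$F>0,\qquad A+\psi>0,\qquad\Phi+G-\psi>0.$$

These inequalities hold for all $|\psi|\le\bar\Psi$ if and only if $K>0$. In dimension one, the condition of Theorem 3.3 is thus also necessary for $T$ to be a contraction for every $\varphi$ satisfying (1.2).

## 5. Concluding remarks

Writing the SMMS iteration as a maximum replaces a family of linearizations by one matrix $N$. The identity $[B]-N=2K$ then reduces Fang's theorems for $H_+$-matrices to a comparison of entries and an estimate in one row. Under their hypotheses, the same contraction proves that (1.1) is uniquely solvable. All the conditions are sufficient for convergence, and we do not claim that they are necessary for it.

## Use of AI tools declaration

This article was written by an AI system.
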